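\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The Number of Modes of the Likelihood of\\ Autoregressive Moving Average Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

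\begin{document}
\maketitle

\begin{abstract}
We count the modes of the exact Gaussian likelihood of an ARMA($p,q$) model fitted to $n$ observations. For a correctly specified model, the limiting likelihood is known to have a single critical point. We prove that the likelihood itself has $n^{\lfloor\min(p,q)/2\rfloor+o(1)}$ modes with probability tending to one, when modes are counted at any resolution between a fixed constant and $\exp(-n^{o(1)})$. Pure moving averages and pure autoregressions are the only models that have a unique local maximum with probability tending to one. For MA($q$) we also show that a non-invertible local maximum has stretched exponentially small probability, and that the worst sample has $n^{\lfloor q/2\rfloor+o(1)}$ modes.
\end{abstract}

\section{Introduction}

Autoregressive moving average (ARMA) models are usually fitted by running a local optimizer on the Gaussian likelihood, so it matters how many local maxima this function has. Am\'endola and Pham \cite{AP} and Am\'endola and Riffo \cite{AR} approach the problem through the maximum likelihood degree, which counts all complex critical points. The latter paper also classifies the non-invertible critical points of MA($1$) and MA($2$), estimates by simulation how often one of them is a local maximum, and compares local optimization with homotopy continuation. The complex count does not say how many critical points actually compete with the maximum likelihood estimate. We study this question for all orders.

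\begin{definition}
Let $\Theta=\Theta_{p,q}\subset\RR^{p+q+1}$ be the set of triples $\theta=(a,b,\sigma^2)$, where $\sigma^2>0$ and
\[
a(z)=\prod_{i=1}^p(1-\alpha_iz),\qquad b(z)=\prod_{j=1}^q(1-\beta_jz)
\]
are real polynomials with $|\alpha_i|<1$ and $|\beta_j|\le1$. The \emph{ARMA($p,q$) process} with parameter $\theta$ is the stationary solution of $\sum_ia_iY_{t-i}=\sigma\sum_jb_jZ_{t-j}$, where $a_i,b_j$ are the coefficients of $a,b$ and the $Z_t$ are independent standard normal variables.
\end{definition}

The cases $p=0$ and $q=0$ are MA($q$) and AR($p$). We call the $\alpha_i,\beta_j$ the \emph{inverse roots}. The point $\theta$ is \emph{non-invertible} if some $|\beta_j|=1$. It is \emph{regular} if it is invertible and $\alpha_i\ne\beta_j$ for all $i,j$. The spectral density is $f_\theta=\sigma^2|b/a|^2$, a function of $z=e^{i\lambda}$, and distinct regular points have distinct densities. We write $\int$ for the average over the unit circle and $T(f)=(\hat f(s-t))_{s,t=1}^n$ for the Toeplitz matrix of $f$. Normalized as in \cite{AR}, the log-likelihood of a sample $\y\in\RR^n$ is
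\begin{equation}\label{eq:lik}
\ell(\theta)=\ell(f_\theta),\qquad \ell(f)=-\log\det T(f)-\y^\top T(f)^{-1}\y .
\end{equation}
In all probabilistic statements, $\y\sim N(0,T(f_0))$ for a fixed smooth, even and strictly positive function $f_0$. The model is \emph{correctly specified} if $f_0=f_{\theta_0}$ for a regular $\theta_0\in\Theta$.

\begin{definition}
Let $\varepsilon>0$. An \emph{$\varepsilon$-peak} is a nonempty compact set $\cP\subset\Theta$ such that $\ell\le\max_{\cP}\ell-\varepsilon$ on the boundary of $\cP$ relative to $\Theta$. The \emph{number of modes at resolution $\varepsilon$}, denoted $N_n(\varepsilon)$, is the largest number of pairwise disjoint $\varepsilon$-peaks.
\end{definition}

Every peak contains a local maximum. Conversely, any finite set of strict local maxima is counted by $N_n(\varepsilon)$ once $\varepsilon$ is small enough.

At invertible points, $\ell/n$ converges to $-\cL(f_\theta)$, where $\cL(f)=\int(\log f+f_0/f)$. \AA str\"om and S\"oderstr\"om \cite{AS} proved that for a correctly specified model this limit has only one critical point. This suggests that the multimodality seen in simulations \cite{CL,WI,AR} is a small sample effect. Our main result shows that it is not. For a correctly specified model, with probability tending to one,
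\begin{equation}\label{eq:main}
c\,n^{k}\ \le\ N_n(\varepsilon)\ \le\ C\,n^{k}\,\bigl(\log(n/\varepsilon)\bigr)^{p+q+1}
\quad\text{for all }\varepsilon\in(0,1],\qquad k=\Bigl\lfloor\frac{\min(p,q)}2\Bigr\rfloor .
\end{equation}
Table~\ref{tab} summarizes the picture. The lower bound and the uniqueness results concern all local maxima. The upper bound needs a positive resolution: we do not rule out further local maxima that are shallower than $\exp(-n^{o(1)})$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\min(p,q)$ & Number of modes & Probability of a unique local maximum\\
\hline
$0$ & $1$ & tends to $1$\\
$1$ & at most polylogarithmic & bounded away from $1$\\
$2k$ or $2k+1$, $k\ge1$ & $n^{k+o(1)}$ & tends to $0$\\
\hline
\end{tabular}
\caption{Modes of a correctly specified ARMA($p,q$) likelihood as $n\to\infty$.}
\label{tab}
\end{table}

We know of no earlier determination of this growth rate. The closest results are those of Anderson and Takemura \cite{AT} on non-invertible maxima, of Minozzo and Azzalini \cite{MA} on unimodality for AR($2$), and of Hannan \cite{Han} on overfitted models. Hannan showed that nearly cancelling roots close to the unit circle make the likelihood ratio diverge. Our lower bound also uses such roots, but at correctly specified orders and far below the global maximum. Counting only features of a given depth, and bounding them by polynomial approximation, is the method of Yomdin \cite{Yom} and of Buhovsky et al.\ \cite{BPPPSS}.

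Section~\ref{sec:prec} collects estimates for the precision matrix. In Section~\ref{sec:MA} we prove that the MA($q$) likelihood is typically unimodal (Theorem~\ref{thm:MA}) and construct samples for which it has many modes (Theorem~\ref{thm:worst}). Section~\ref{sec:AR} treats AR($p$) (Theorem~\ref{thm:AR}). Section~\ref{sec:ARMA} proves the two halves of \eqref{eq:main}, also for misspecified models (Theorems~\ref{thm:upper} and~\ref{thm:lower}), and completes Table~\ref{tab} (Corollary~\ref{cor}).

\section{The Precision Matrix}\label{sec:prec}

Throughout, $m=\max(p,q)\ge1$ and $n$ is large. The positive constants $c,C$ may change from line to line and never depend on $n$. Let $S$ be the $n\times n$ shift, $Se_t=e_{t+1}$, and let $J=(e_1,\dots,e_m)$. Put
\[
R=T(|b/a|^2),\quad K=R^{-1},\quad Q=\y^\top K\y,\quad V=b(S)^{-1},\quad H=VJ.
\]
On $\Theta$ we have $V^\top V\succeq4^{-q}I$. For all complex $\beta_j$ with $|\beta_j|\le1+1/n$ we have $\|V\|\le(en)^q$. If $\y\neq0$, we may use $\tau=Q/\sigma^2$ as a coordinate in place of $\sigma^2$. Then
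\begin{equation}\label{eq:tau}
\ell=-n\log Q-\log\det R+n\log\tau-\tau,
\end{equation}
so $\sigma^2=Q/n$ at every local maximum. The first lemma is a form of the classical expression for the exact likelihood \cite{New}.

\begin{lemma}\label{lem:struct}
There is a positive semidefinite $m\times m$ matrix $\Omega$, independent of $n$ and rational in $(a,b)$ without poles on $\Theta$, such that
\begin{gather}
\det R=\det(I+\Omega H^\top H),\qquad
Q=\min_{x\in\RR^m}\bigl\{|V(a(S)\y-J\Omega^{1/2}x)|^2+|x|^2\bigr\},\label{eq:QD}\\
K=a(S)^\top V^\top(I-HXH^\top)Va(S),\label{eq:K}
\end{gather}
where $X=\Omega(I+H^\top H\Omega)^{-1}$ satisfies $0\preceq X\preceq4^qI$.
\end{lemma}

\begin{proof}
Take $\sigma=1$, $Y=(Y_1,\dots,Y_n)^\top$ and $Z=(Z_1,\dots,Z_n)^\top$. The vector $a(S)Y-b(S)Z$ vanishes after its first $m$ entries and depends only on the $Z_t$ with $t\le0$. Let $\Omega$ be the covariance matrix of these entries. It is obtained from a Lyapunov equation with determinant $\prod_{i,j}(1-\alpha_i\alpha_j)\ne0$, so it is rational without poles. By independence,
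\begin{equation}\label{eq:white}
Va(S)\,R\,a(S)^\top V^\top=I+H\Omega H^\top .
\end{equation}
The formulas follow by taking determinants and inverses, and $X\preceq(H^\top H)^{-1}\preceq4^qI$.
\end{proof}

The next bounds hold uniformly on $\Theta$, including the non-invertible points.

\begin{lemma}\label{lem:eig}
Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $K$, and let $\Phi(\delta)=\max_{|z|=1-\delta}|a/b|^2\ge1$. Then $\kappa_j\le4^{p+qn/j}$ for all $j$. For $j\le n/(m+1)$,
\[
\kappa_j\ge c\,\Phi(j/n)\qquad\text{and}\qquad\kappa_1\le Cj^{2(p+q)}\kappa_j .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:K}, $K\preceq4^pV^\top V$. The eigenvalues of $V^\top V$ are at least $4^{-q}$ and have product $1$, which gives the first bound.

Let $N=\lfloor n/j\rfloor$ and $l=1+\lfloor(N-m-1)/(q+1)\rfloor\asymp n/j$. For $|\zeta|=1$ put $z_0=(1-j/n)\zeta$ and $w(z)=(\sum_{t=0}^{l-1}(z/\zeta)^t)^{q+1}$. Both $aw$ and $bw$ have degree less than $N$. Identify vectors with polynomials of degree less than $n$. On the span of $z^{iN}aw$, $0\le i<j$, the Rayleigh quotient of $R$ is the constant $\int|bw|^2/\int|aw|^2$. Hence $\kappa_j\ge\int|aw|^2/\int|bw|^2$. Each factor of $b$ has modulus at least $j/n$ at $z_0$, so on the circle
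\[
|b(z)|\le C|b(z_0)|(1+l|z-\zeta|)^q,\qquad|w(z)|\le Cl^{q+1}(1+l|z-\zeta|)^{-q-1}.
\]
Thus $\int|bw|^2\le Cl^{2q+1}|b(z_0)|^2$. On the arc $|\arg(z/\zeta)|\le1/l$ we have $|w|\ge cl^{q+1}$. Lagrange interpolation at $p+1$ points spaced $c/l$ apart, averaged over translates, shows that the mean of $|a|^2$ on this arc is at least $c|a(z_0)|^2$. So $\int|aw|^2\ge cl^{2q+1}|a(z_0)|^2$, which proves the second bound.

Finally, let $r=1-1/n$. The matrix $\operatorname{diag}(r^t)$ conjugates $S$ to $rS$ and has condition number at most $e$. Therefore $\kappa_1\le\|(a/b)(S)\|^2\le e^2\Phi(1/n)$. Moving $z$ radially from radius $r$ to radius $1-j/n$ changes the modulus of each linear factor by a ratio of at most $j$. So $\Phi(1/n)\le j^{2(p+q)}\Phi(j/n)$.
\end{proof}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and $O_1(x)$ for a matrix of trace norm $O(x)$. Recall that
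\[
\|T(\psi)\|\le\sup|\psi|,\qquad\|T(\psi)\|_2^2\le n\textstyle\int|\psi|^2,\qquad\|T(\psi)\|_1\le n\int|\psi| .
\]
The remaining two lemmas are standard. We include the proofs because the uniformity of the constants matters.

\begin{lemma}\label{lem:toep}
\begin{enumerate}
\item[i)] Both $T(\chi)T(\psi)$ and $T(\psi)T(\chi)$ differ from $T(\chi\psi)$ by at most $\|\psi\|_{L^2}\sum_j|j\hat\chi(j)|$ in trace norm.
\item[ii)] If $f=f_\theta$ satisfies $\Lambda^{-1}\le f\le\Lambda$, and $|g|\le\Lambda$, then $T(f)^{-1}=T(1/f)+O_1(1)$ and
\[
\log\det T(f)+\tr\bigl(T(f)^{-1}T(g)\bigr)=n\textstyle\int(\log f+g/f)+O(1).
\]
The constants depend only on $\Lambda,p,q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\chi=z^j$, the difference in i) has at most $|j|$ nonzero rows or columns, each of norm at most $\|\psi\|_{L^2}$. Now sum over $j$.

By Widom's formula \cite{BS}, $T(g/f)-T(g)T(1/f)$ is a sum of two matrices that factor through Hankel operators of $1/f$. These have rank at most $m$ by Kronecker's theorem. The difference has norm at most $2\Lambda^2$, so it is $O_1(1)$. Taking $g=f$ gives the inverse, and the trace follows. The matrix \eqref{eq:white} has norm at most $\Lambda^2$, so $0\le\log\det R\le2m\log\Lambda$. Lastly, $\int\log f=\log\sigma^2$.
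\end{proof}

\begin{lemma}\label{lem:sup}
Let $\y,\y'$ be centered Gaussian vectors with covariance matrices of bounded norm. Let $M(x)$ be real matrices indexed by a fixed bounded subset of $\RR^d$.
\begin{enumerate}
\item[i)] If the index set is a product of balls and all derivatives of $M$ of orders $0,\dots,d$ have Frobenius norm at most $\varrho$, then $\EE\sup_x|\y^\top M\y-\EE\,\y^\top M\y|^2\le C\varrho^2$.
\item[ii)] If $M$ is $n^C$-Lipschitz and $\|M\|_1\le\varrho$, then $\EE\sup_x|\y^\top M\y'|\le C(\varrho\log n+1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i) follows from the Sobolev inequality and $\operatorname{Var}(\y^\top M\y)\le C\|M\|_2^2$. For ii), the singular value decomposition shows that $\y^\top M\y'$ has subexponential norm at most $C\varrho$. Take the maximum over an $n^{-2}$-net of the matrices, which has polynomial size.
\end{proof}

In particular, $\ell=-n\cL+O_{\PP}(\sqrt n)$ uniformly on compact sets of invertible points. All derivatives of $\ell/n$ are $O(1+|\y|^2/n)$ there. By interpolation, $\ell/n\to-\cL$ in probability together with all derivatives.

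\section{Model MA($q$)}\label{sec:MA}

\subsection{Maxima near Non-Invertible Points}

We first show that a local maximum cannot have many moving average roots near the unit circle. The statement allows an autoregressive part, for use in Section~\ref{sec:ARMA}.

\begin{proposition}\label{prop:roots}
Let $p\le q$. There is $c>0$ such that, with probability at least $1-\exp(-n^c)$, every local maximum of $\ell$ on $\Theta$ has $|\beta_j|>1-c$ for at most $p$ indices $j$.
\end{proposition}

\begin{proof}
\emph{Step 1: adding white noise.} Let $\theta$ be a local maximum. Since $p\le q$, the Fej\'er--Riesz theorem gives $\sigma^2|b|^2+t|a|^2=\sigma_t^2|b_t|^2$ with $(a,b_t,\sigma_t^2)\in\Theta$ for every $t>0$. This factorization is unique, so by compactness it tends to $\theta$ as $t\to0$. Hence the derivative of $\ell(f_\theta+t)$ at $t=0$ is nonpositive. With $\sigma^2=Q/n$, this says
\begin{equation}\label{eq:kkt}
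n\,\y^\top K^2\y\le(\y^\top K\y)\tr K .
\end{equation}

\emph{Step 2: uniform concentration.} Let $L=\lceil n^{1/(8(p+q))}\rceil$ and $U_s=\sum_j\min(\kappa_j,\kappa_L)^s$. We claim that with probability at least $1-n^Ce^{-cL}$,
\begin{equation}\label{eq:conc}
\y^\top K\y\le C(\tr K+L\kappa_1),\qquad\y^\top K^2\y\ge cU_2\qquad\text{for all }(a,b).
\end{equation}
For fixed $K$, the variable $\y^\top K^s\y$ is a weighted sum of independent $\chi^2_1$ variables $\eta_j$ with weights comparable to $\kappa_j^s$. The inequality $\EE\exp(\sum\kappa_j\eta_j/4\kappa_1)\le\exp(\tr K/2\kappa_1)$ gives the first bound with probability $1-e^{-L}$. For the second, the weights $w_j=\min(\kappa_j/\kappa_L,1)^2$ have sum $\bar w\ge L$, and
\[
\PP\Bigl(\sum w_j\eta_j\le\bar w/4\Bigr)\le e^{\bar w/4}\prod(1+2w_j)^{-1/2}\le e^{-L/4}.
\]
By \eqref{eq:K}, $K$ is an $n^C$-Lipschitz function of the inverse roots and $X$, and these range over a bounded set of fixed dimension. So for every fixed $A$, the set of all $K$ contains an $n^{-A}$-net of polynomial size. If $|\y|\le n$ and $A$ is large, passing to the net changes each side of \eqref{eq:conc} by $o(1)$. Both $\tr K$ and $U_2$ are at least $c$ by Lemma~\ref{lem:eig}. A union bound proves the claim.

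\emph{Step 3: the spectrum of $K$.} We have $\tr K\le U_1+L\kappa_1$, and Lemma~\ref{lem:eig} gives $(L\kappa_1)^2\le Cn^{3/4}\kappa_L^2=o(n)U_2$. So \eqref{eq:kkt} and \eqref{eq:conc} imply $nU_2\le C_1U_1^2$ for a constant $C_1\geq1$. By Cauchy--Schwarz, the first $j_0=\lceil n/8C_1\rceil$ terms of $U_1$ sum to at most $U_1/2$. Thus $U_1\le2n\kappa_{j_0}\le Cn$, again by Lemma~\ref{lem:eig}. Since $j\kappa_j\le U_1$ for $j\ge L$, we obtain
\begin{equation}\label{eq:growth}
\Phi(j/n)\le Cn/j\qquad\text{for }L\le j\le n/(m+1).
\end{equation}
Suppose that along a sequence $n\to\infty$, pairs $(a,b)$ satisfying \eqref{eq:growth} had $p+1$ of the $|\beta_j|$ tending to $1$. A limit pair would satisfy $\Phi(\delta)\le C/\delta$ for all small $\delta$. But $\deg a\le p$, so the limit $a/b$ has a pole on the circle, and $\Phi(\delta)\ge c/\delta^2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:MA}
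Let $p=0$. The probability that $\ell$ has a local maximum at a non-invertible point is at most $\exp(-n^c)$. If the model is correctly specified, then with probability tending to one $\ell$ has exactly one local maximum on $\Theta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:roots}, outside an event of probability $\exp(-n^c)$ all local maxima have $\max_j|\beta_j|\le1-c$. For these, $\sigma^2=Q/n\asymp|\y|^2/n$. So with probability tending to one, their densities lie in a fixed compact subset of the open cone of positive even trigonometric polynomials of degree at most $q$. The map $\theta\mapsto f_\theta$ is a homeomorphism from the invertible points onto this cone, and we use linear coordinates there.

The derivative of $-\cL$ at $f$ in the direction $f_0-f$ is $\int(f_0-f)^2/f^2$. So $f_0$ is the only critical point, as in \cite{AS}. The Hessian at $f_0$ is $g\mapsto-\int g^2/f_0^2$, which is negative definite. The result follows from the convergence of $\ell/n$ with two derivatives.
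\end{proof}

\begin{remark}
For an invertible \emph{MA($1$)} process, the probability in the first statement was known to decay faster than every power of $n$ \cite{AT}. Theorem~\ref{thm:MA} accounts for the decay that \cite[Section 3.3]{AR} observes at one non-invertible point of \emph{MA($2$)}, and it covers all such points and all orders.
\end{remark}

\subsection{Samples with Many Modes}

The worst sample behaves very differently from a typical one.

\begin{theorem}\label{thm:worst}
For $p=0$ we have $\max_{\y\in\RR^n}N_n(1)=n^{\lfloor q/2\rfloor+o(1)}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} below. For the lower bound, let $r=\lfloor q/2\rfloor$, fix $\eta\in(0,1)$, and put $w=n^{\eta-1}$ and $\mathcal F=w\ZZ\cap[\pi/3,2\pi/3]$. Choose $\chi\in C_c^\infty(0,1)$ with $\int_0^1\chi^2=1$, and set
\[
y_t=\chi(t/n)\Bigl(1+w^{3/2}\sum_{\omega\in\mathcal F}\cos\omega t\Bigr).
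\]
Fix $r$ disjoint closed intervals in $(\pi/3,2\pi/3)$ and pick $\omega_j\in\mathcal F$ in the $j$-th interval. Consider the polynomials $b$ with inverse roots
\[
(1-w\delta_j)e^{\pm i(\omega_j+wx_j)},\qquad(x_j,\delta_j)\in[x_*,1-x_*]\times[0,\delta_*],\quad1\le j\le r,
\]
where $x_*,\delta_*$ are small constants. If $q$ is odd, add the inverse root $-(1-w\delta_0)$ with $\delta_0\in[0,1]$. Otherwise put $\delta_0=0$.

On a vector $(\chi(t/n)e^{i\omega t})_t$, the matrix $I-\beta S$ acts by applying $(1-\gamma)+\gamma\nabla$ to the envelope $\chi(t/n)$. Here $\gamma=\beta e^{-i\omega}$ and $\nabla$ is the backward difference. For our roots and frequencies $|1-\gamma|\ge cw$, while each application of $\nabla$ gains a factor $1/n$. We invert each factor by a finite Neumann series. Up to an error smaller than any prescribed power of $n$, the matrix $V$ therefore divides such a vector by $b(e^{-i\omega})$ and perturbs $\chi$ by $O(1/nw)$ in every $C^l$ norm, keeping its support inside $(0,1)$. For $\omega=0$ the perturbation is $O(1/n)$. The same argument applies to $V^\top$, so $H^\top V\y$ is negligible. Summation by parts shows that inner products between different frequencies are negligible too. By \eqref{eq:K},
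\[
\frac Qn=\frac{1+O(1/n)}{b(1)^2}+\frac{w^3}2\sum_{\omega\in\mathcal F}\frac{1+o(1)}{|b(e^{i\omega})|^2}.
\]
Expanding to first order in $w$ gives $\log Q=\mathrm{const}+w\bigl(\delta_0+\sum_jP_j(x_j,\delta_j)\bigr)+o(w)$ uniformly, where
\[
P_j(x,\delta)=2\delta-2x\cot(\omega_j/2)+c_j\sum_{l\in\ZZ}\frac1{\delta^2+(x-l)^2},
\]
and $c_j\in[c,C]$ depends only on $\omega_1,\dots,\omega_r$.

Choose $x_*$ so small that $P_j(\cdot,0)$ exceeds its minimum by at least $1$ at $x_*$ and $1-x_*$. Then choose $\delta_*\le1$ so small that $\partial_\delta P_j\ge1$ on the rectangle. Now $P_j$ exceeds its minimum by at least $\delta_*$ on three sides of the rectangle. The fourth side $\delta=0$ contributes no boundary relative to $\Theta$. By \eqref{eq:QD}, $0\le\log\det R\le C\log n$. So \eqref{eq:tau} shows that our set of $b$, with $\tau\in[n/2,2n]$, is a $cn^\eta$-peak. The choices of $(\omega_1,\dots,\omega_r)$ give at least $cn^{(1-\eta)r}$ disjoint peaks, and $\eta$ is arbitrary.
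\end{proof}

\section{Autoregressive Processes}\label{sec:AR}

For AR($p$) the quantity $Q$ is quadratic in the parameters, and it only remains to exclude critical points close to the boundary of the stationary region.

\begin{theorem}\label{thm:AR}
Let $q=0$. For every $f_0$, with probability tending to one $\ell$ has exactly one local maximum on $\Theta$.
\end{theorem}

\begin{proof}
For $n\ge2p$, the known form of the precision matrix \cite{Sid} gives
\[
Q=\sum_{i,j=0}^pa_ia_j\sum_{t=1}^{n-i-j}y_{t+i}y_{t+j}.
\]
The coefficients of $Q/n$ converge almost surely to those of the positive definite form $\int f_0|a|^2$, and we fix such a realization. Moreover $\det R$ is constant for $n\ge p$, so it equals its strong Szeg\H o limit $\prod_{i,j}(1-\alpha_i\alpha_j)^{-1}$ \cite{BS}.

Suppose that critical points of $n\log Q+\log\det R$ approach the boundary as $n\to\infty$. Pass to a subsequence along which all $\alpha_i$ converge, and let $d\ge1$ of the limits lie on the circle. Multiply the corresponding $d$ inverse roots by $r$ and differentiate at $r=1$. If $|\alpha|=|z|=1$, the derivative of $|1-r\alpha z|^2$ is $|1-\alpha z|^2$. So the derivative of $\log Q$ tends to $d$. Since $\re\frac x{1-x}\ge-\frac12$ for $|x|<1$, the derivative of $\log\det R$ is at least $-p^2$. This contradicts criticality for large $n$.

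Hence the critical points stay in a compact subset of the stationary region. There, $\log(Q/n)+n^{-1}\log\det R$ converges with two derivatives to $\log\int f_0|a|^2$. The only critical point of the limit is the Yule--Walker solution, which is stationary and is a nondegenerate minimum.
\end{proof}

\section{Model ARMA($p,q$)}\label{sec:ARMA}

From now on $\mu=\min(p,q)$ and $k=\lfloor\mu/2\rfloor$.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
For every $\y\in\RR^n$ and every $\varepsilon\in(0,1]$,
\[
N_n(\varepsilon)\le Cn^{\lfloor q/2\rfloor}\bigl(\log(n/\varepsilon)\bigr)^{p+q+1},
\]
where $C$ depends only on $p,q$. With probability at least $1-\exp(-n^c)$, the bound holds for all $\varepsilon\in(0,1]$ with $k$ in place of $\lfloor q/2\rfloor$, and with constants that also depend on $f_0$.
\end{theorem}

\begin{proof}
We may assume $\y\ne0$. Cover the closed unit disc by $O(n)$ closed discs with centers $|\zeta|\le1$ and radii $\frac14(1+1/n-|\zeta|)$. This can be done so that $O(\log n)$ of them cover $[-1,1]$ and $O(1)$ of them cover any fixed smaller concentric disc. A \emph{cell} specifies how many of the $\beta_j$ are real, and assigns a disc to each real $\beta_j$ and to one member of each conjugate pair. It is the compact subset of $\RR^q$ on which these numbers lie in their discs and have modulus at most $1$.

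There are $O(n^{\lfloor q/2\rfloor}\log n)$ cells. If $p<q$, then on the event of Proposition~\ref{prop:roots} all local maxima lie over $O(n^{\lfloor p/2\rfloor}\log n)$ of them. Put $d=\lceil C\log(n/\varepsilon)\rceil$. It suffices to show that at most $Cd^{p+q}$ disjoint $\varepsilon$-peaks have a maximizer over a given cell.

Let $\Psi$ be the form $v\mapsto(Vv)^\top(Vv)$ on the span of $\y,S\y,\dots,S^p\y,e_1,\dots,e_m$, written in an orthonormal basis. Its entries are polynomials in $\beta_1,\dots,\beta_q$. They are bounded by $(en)^{2q}$ when each $\beta_j$ ranges over its disc enlarged four times. So the real part $\tilde\Psi$ of the Taylor polynomial of degree $d$ is within $Cn^{2q}2^{-d}$ of $\Psi$ on the cell. Since $\Psi\succeq4^{-q}I$ there, our choice of $d$ gives
\[
e^{-\eta}\Psi\preceq\tilde\Psi\preceq e^\eta\Psi,\qquad\eta=\frac{\varepsilon}{3(n+m)} .
\]
The formulas \eqref{eq:QD} involve $V$ only through $\Psi$. Replacing $\Psi$ by $\tilde\Psi$ changes $\log Q$ by at most $\eta$ and $\log\det R$ by at most $m\eta$, however large $\Omega$ is. Through \eqref{eq:tau} we obtain a function $\tilde\ell$ with $|\tilde\ell-\ell|\le\varepsilon/3$ for all $a$, all $\tau$ and all points of the cell. The modified $Q$ and $\det R$ are rational functions of degree $O(d)$.

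Split the cell into a bounded number of smooth faces, each defined by conditions of degree at most two. Over a face, the critical set of $\tilde\ell$ is given by $\tau=n$ and a bounded number of polynomial equations and inequalities of degree $O(d)$ in $p+q$ variables. Such a set has $O(d^{p+q})$ connected components \cite[Chapter 7]{BPR}. Each component is connected by piecewise smooth paths, so $\tilde\ell$ is constant on it.

Now let $\cP$ be an $\varepsilon$-peak with a maximizer over the cell, and maximize $\tilde\ell$ on the compact preimage of $\cP$. The maximum is at least $\max_{\cP}\ell-\varepsilon/3$, whereas $\tilde\ell\le\max_{\cP}\ell-2\varepsilon/3$ over the boundary of $\cP$. So the maximizer is critical on its face, and its component of the critical set stays over $\cP$. Disjoint peaks thus give distinct components.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
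If $\mu$ is odd, assume that $f_0$ is not an \emph{ARMA($p-\mu,q-\mu$)} density. Then for every $D>0$ there is $c>0$ such that, with probability tending to one, $\ell$ has at least $cn^k$ disjoint $D$-peaks consisting of regular points. If the model is correctly specified and $k\ge1$, then $\ell\le\ell(\theta_0)-cn$ on all these peaks.
\end{theorem}

The hypothesis always holds for a correctly specified model. To build the peaks we fit a reduced model of orders $(p-2k,q-2k)$. We spend the remaining roots on $k$ nearly cancelling factors, each of which acts on a frequency band of width $O(1/n)$. A positive fraction of all bands can hold such a factor at a local maximum, and distant bands do not interact. The following three lemmas make this precise.

\begin{lemma}\label{lem:base}
Let $p',q'\ge0$. Suppose that $p'q'=0$ or that $f_0$ is not an \emph{ARMA($p'-1,q'-1$)} density.
\begin{enumerate}
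\item[i)] The minimizers of $\cL(f_\theta)$ on $\Theta_{p',q'}$ form a nonempty compact set $\cM$ of regular points, and $\int f_0/f_\theta=1$ on $\cM$.
\item[ii)] Take finitely many closed balls of regular points whose interiors cover $\cM$. With probability tending to one, one of them is an $n^{1/4}$-peak of $\ell$ on $\Theta_{p',q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The best $\sigma^2$ is $\int f_0|a/b|^2$, and we must minimize this integral. Allow all inverse roots to lie in the closed disc. The integral is then lower semicontinuous on a compact set, so its minimizers form a nonempty compact set. Let $(a,b)$ be one of them and put $\rho=f_0|a/b|^2$.

Suppose that some $\alpha_i=\beta_j$. After cancelling, we may multiply $a/b$ by $(1-xz)/(1-x'z)$ for any $x,x'\in(-1,1)$. Differentiating in $x$ at $x=x'$ gives $\sum_{l\ge1}\hat\rho(l)x^{l-1}=0$ for all $x$. So $\rho$ is constant, which the hypothesis excludes. Hence there is no cancellation, and finiteness of the integral forces all $|\beta_j|<1$. If some $|\alpha_i|=1$, moving these inverse roots inward decreases the integral, as in the proof of Theorem~\ref{thm:AR}.

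ii) Let $\cB$ be the union of the balls and $G_n=(\ell-\EE\ell)/\sqrt n$. By Lemma~\ref{lem:toep}, $\EE\ell=-n\cL+O(1)$ on $\cB$. A linear combination of values of $G_n$ is a centered Gaussian quadratic form whose matrix has norm $O(n^{-1/2})$. Its variance converges by Lemma~\ref{lem:toep}, so it is asymptotically normal. Lemma~\ref{lem:sup} i), applied to $G_n$ and its gradient, gives tightness in $C(\cB)$. Thus $G_n$ converges in law to a continuous Gaussian process $G$ with
\[
\operatorname{Var}\bigl(G(\theta)-G(\theta')\bigr)=2\textstyle\int f_0^2(1/f_\theta-1/f_{\theta'})^2>0\qquad(\theta\ne\theta').
\]
A continuous Gaussian process on a compact metric space with nondegenerate increments almost surely has a unique maximizer \cite[Lemma 2.6]{KP}. Let $\theta^*$ be the maximizer of $G$ on $\cM$.

By Skorokhod's theorem we may assume that $G_n\to G$ uniformly, almost surely. Let $\theta_n\in\cB$ satisfy $\ell(\theta_n)\ge\max_{\cB}\ell-n^{1/4}$. Comparison with $\theta^*$ gives $\cL(f_{\theta_n})\to\min\cL$ and $G_n(\theta_n)\ge G_n(\theta^*)-o(1)$. Hence $\theta_n\to\theta^*$. So a ball containing $\theta^*$ in its interior is an $n^{1/4}$-peak for large $n$.
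\end{proof}

Let $W\ge1$ be a constant and $h=W/n$. Let $U\subset\mathbb C^2$ be the closed ball of radius $1/4$ around $\xi_*=(1,2)$. For $\omega\in[\pi/3,2\pi/3]$ and $\xi=(s,t)\in U$, define the \emph{notch}
\[
\nu_{\omega,\xi}=\frac{|(1-\beta z)(1-\bar\beta z)|^2}{|(1-\alpha z)(1-\bar\alpha z)|^2},\qquad\alpha=e^{-i\omega-hs},\quad\beta=e^{-i\omega-ht}.
\]
We also allow $\omega=0$. In that case $U$ is replaced by the disc $U\cap\RR^2$ and the conjugate factors are omitted. Let $d_\omega(\lambda)$ be the distance on the circle from $\lambda$ to $\pm\omega$. For every derivative $\partial$ in $\xi$ of order at least zero, we have
\begin{equation}\label{eq:notch}
\textstyle\int\log\nu_{\omega,\xi}=0,\qquad c\le\nu_{\omega,\xi}\le C,\qquad\displaystyle|\partial(\nu_{\omega,\xi}-1)|\le\frac{C_\partial\,h}{h+d_\omega}.
\end{equation}
This follows from $\frac{1-\beta z}{1-\alpha z}=1+\frac{(\alpha-\beta)z}{1-\alpha z}$, and the constants do not depend on $W$ once $n$ is large. The last bound has squared $L^2$ norm $O(h)$ and $L^1$ norm $O(h\log n)$. For a ball $B$ of regular points in $\Theta_{p',q'}$, put
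\[
\Gamma_{B,\omega}=\min_{\theta\in B,\ \xi\in\partial U}\bigl[\ell(f_\theta\nu_{\omega,\xi_*})-\ell(f_\theta\nu_{\omega,\xi})\bigr].
\]
We show that a small change in the law of $\y$ makes this margin large.

\begin{lemma}\label{lem:one}
There is $r_0>0$ such that, for all $D,\delta>0$, some $W$ has the following property. For every ball $B$ of radius $r_0$ centered on $\cM$, every allowed $\omega$ and all large $n$, there is an even function $\tilde f$ with
\[
c\le\tilde f\le C,\qquad|\tilde f-f_0|\le\frac{Ch}{h+d_\omega},
\]
such that $\tilde\PP(\Gamma_{B,\omega}\ge D+2)\ge1-\delta$ under the law $\tilde\PP=N(0,T(\tilde f))$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $W$, $B$ and $\omega$. Let $g$ be the density at the center of $B$ and $\rho=f_0/g$, so that $\int\rho=1$. Write $\nu_*=\nu_{\omega,\xi_*}$ and $\nu=\nu_{\omega,\xi}$ with $\xi\in\partial U$, and put $u=\nu_*/\nu-1$.

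At $\lambda=\omega+hx$ with $|x|\le1$, the notch $\nu$ converges uniformly to $|t-ix|^2/|s-ix|^2$. This function of $x$ determines $(s,t)\in U$. By \eqref{eq:notch} and compactness of $\partial U$,
\begin{equation}\label{eq:u1}
\textstyle\int u=\int\bigl(u-\log(1+u)\bigr)\ge c\int u^2\ge c_0h.
\end{equation}
Let $k_\omega(\lambda)=\cot\frac{\lambda-\omega}2-\cot\frac{\lambda+\omega}2$. Where $d_\omega\ge h$, Taylor expansion gives
\[
\log\nu=-2h\re(t-s)-h\im(t-s)\,k_\omega+O(h^2/d_\omega^2),
\]
with the first term halved if $\omega=0$. Hence, for bounded numbers $u_1,u_2$ depending on $\xi$,
\begin{equation}\label{eq:u2}
u=hu_1+hu_2k_\omega+O(h^2/d_\omega^2)\qquad\text{where }d_\omega\ge h .
\end{equation}
For a $C^1$ function $\chi$, the integral of $\chi k_\omega$ over $\{d_\omega>x\}$ is $O(\|\chi\|_{C^1})$ uniformly in small $x$, because the singularities of $k_\omega$ are odd. In particular, $|\int\chi u|\le Ch\|\chi\|_{C^1}$.

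Let $A\geq1$ be a large constant. Define $\tilde\rho=1$ where $d_\omega\le Ah$, and $\tilde\rho=\rho+v\mathbf 1_E$ elsewhere. Here $E$ is either $\pm(\omega+[Ah,2Ah])$ or $\pm(\omega-[Ah,2Ah])$. For $\omega\ne0$, the two values of $\int\mathbf 1_Ek_\omega$ have opposite signs and are bounded away from zero. So we can choose $E$ and $v\in[0,C]$, with $C$ independent of $A$, such that $\int(\tilde\rho-1)k_\omega=0$. For $\omega=0$ we have $k_\omega=0$ and take $v=0$. Since $\int(\tilde\rho-1)=O(Ah)$, equation \eqref{eq:u2} gives
\[
\textstyle\int(\tilde\rho-1)u=O(Ah^2+h/A).
\]
For $\theta\in B$, the function $\chi=g/f_\theta-1$ has $C^1$ norm $O(r_0)$. Therefore
\[
\textstyle\int\tilde\rho\chi u=\int\rho\chi u+\int(\tilde\rho-\rho)\chi u=O(r_0Ah).
\]
Put $\tilde f=g\nu_*\tilde\rho$, which satisfies the stated bounds. Choose $A$ large and then $r_0$ small. Together with \eqref{eq:u1}, we get for large $n$
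\[
\int\tilde f\Bigl(\frac1{f_\theta\nu}-\frac1{f_\theta\nu_*}\Bigr)=\int\tilde\rho(1+\chi)u\ge\frac{c_0h}2 .
\]
By Lemma~\ref{lem:toep} ii), the $\tilde\PP$-mean of $\ell(f_\theta\nu_*)-\ell(f_\theta\nu)$ is at least $c_0W/2-C$. The random part of this difference is the quadratic form with matrix
\[
T(f_\theta\nu)^{-1}\,T\bigl(f_\theta(\nu_*-\nu)\bigr)\,T(f_\theta\nu_*)^{-1}.
\]
By \eqref{eq:notch}, all its derivatives on $B\times U$ have Frobenius norm $O(\sqrt W)$. By Lemma~\ref{lem:sup} i), the largest deviation from the mean has second moment $O(W)$. Chebyshev's inequality finishes the proof when $W$ is large.
\end{proof}

The Kullback--Leibler divergence of $\tilde\PP$ from the true law $\PP$ is at most $C\|T(\tilde f-f_0)\|_2^2\le CW$. For any event $\mathcal E$, it is at least $\tilde\PP(\mathcal E)\log(1/\PP(\mathcal E))-\log2$. Hence
\begin{equation}\label{eq:KL}
\PP(\mathcal E)\ge\exp\bigl(-CW/\tilde\PP(\mathcal E)\bigr).
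\end{equation}
From here on $W$ is fixed, and constants may depend on it. We cover $\cM$ by the interiors of finitely many balls of radius $r_0$ centered on $\cM$, and write $\cB$ for their union.

\begin{lemma}\label{lem:many}
Fix $\delta>0$. The following hold uniformly in $\theta\in\cB$ and in the notches involved.
\begin{enumerate}
\item[i)] For a single notch $\nu$, we have $\ell(f_\theta\nu)-\ell(f_\theta)=O_{\PP}(\log^2n)$.
\item[ii)] If the frequencies of $\nu_1,\dots,\nu_k$ are at least $\delta$ apart, then
\[
\ell(f_\theta\nu_1\cdots\nu_k)-\ell(f_\theta)=\sum_j\bigl[\ell(f_\theta\nu_j)-\ell(f_\theta)\bigr]+o_{\PP}(1).
\]
\item[iii)] For one of the balls $B$, let $F_\omega=\min(1,\max(0,\Gamma_{B,\omega}-D-1))$. If $|\omega-\omega'|\ge\delta$, then $\operatorname{Cov}(F_\omega,F_{\omega'})=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=f_\theta$ and $\psi_j=\nu_j-1$. All covariance matrices below are bounded and have bounded inverses. Part i) follows from $T(g\nu)-T(g)=O_1(\log n)$ and Lemma~\ref{lem:sup} ii).

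Let $\approx$ denote equality up to $O_1(n^{-1/2})$. We claim that for smooth $\chi$ and $i\ne j$,
\begin{equation}\label{eq:orth}
T(\psi_i)T(\chi)T(\psi_j)\approx0 .
\end{equation}
Write $\chi=\chi_i+\chi_j$ with smooth terms, where $\chi_i$ vanishes near $\pm\omega_i$ and $\chi_j$ vanishes near $\pm\omega_j$. By Lemma~\ref{lem:toep} i), $T(\psi_i)T(\chi_i)\approx T(\psi_i\chi_i)$. Since $|\psi_i\chi_i|\le C/n$, this last matrix has Frobenius norm $O(n^{-1/2})$, while $\|T(\psi_j)\|_2=O(1)$. The term $\chi_j$ is symmetric, and \eqref{eq:orth} follows.

Put $E_j=T(g)^{-1}T(g\psi_j)\approx T(\psi_j)$. Then $E_iE_j\approx0$ for $i\ne j$. Also $|\psi_i\psi_j|\le C(|\psi_i|+|\psi_j|)/n$, so $\int|\psi_i\psi_j|=O(n^{-3/2})$. Hence
\[
T(g)^{-1}T(g\nu_1\cdots\nu_k)\approx I+\sum_jE_j\approx\prod_j(I+E_j).
\]
As $I+E_j=T(g)^{-1}T(g\nu_j)$, the log-determinants in ii) add up to within $O(n^{-1/2})$. The matrices $E_j'=(I+E_j)^{-1}-I$ have $E_j$ as a left and as a right factor, so $E_i'E_j'\approx0$ too. Inverting the product gives
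\[
T(g\nu_1\cdots\nu_k)^{-1}-T(g)^{-1}\approx\sum_j\bigl[T(g\nu_j)^{-1}-T(g)^{-1}\bigr].
\]
Now ii) follows from Lemma~\ref{lem:sup} ii).

For iii) we use the Gaussian covariance identity \cite{BGH}. For locally Lipschitz functions with square integrable gradients it reads
\[
\operatorname{Cov}(F,F')=\int_0^1\EE\bigl[\nabla F(\y)^\top T(f_0)\nabla F'(\y_t)\bigr]\,dt,\qquad\y_t=t\y+\sqrt{1-t^2}\,\y',
\]
where $\y'$ is an independent copy of $\y$. The function $\Gamma_{B,\omega}$ is a minimum of quadratic functions of $\y$. So almost everywhere $\nabla F_\omega(\y)$ is either $0$ or $2M\y$, where $M=T(g\nu_{\omega,\xi})^{-1}-T(g\nu_{\omega,\xi_*})^{-1}$ for some $\theta$ and $\xi$. For every notch,
\[
T(g\nu)^{-1}-T(g)^{-1}\approx-T(g\nu)^{-1}T(\nu-1),
\]
and the transposed relation also holds. So \eqref{eq:orth} gives $MT(f_0)M'\approx0$ for all such matrices $M$ at $\omega$ and $M'$ at $\omega'$. By Lemma~\ref{lem:sup} ii), the covariance is $O(n^{-1/2}\log n)$.
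\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $(p',q')=(p-2k,q-2k)$. The hypothesis of Lemma~\ref{lem:base} holds, and that lemma settles the case $k=0$. Let $k\ge1$, and take $W$ from Lemma~\ref{lem:one} with $\delta=1/2$. By \eqref{eq:KL}, $\EE F_\omega\ge\pi_0$ for a constant $\pi_0>0$.

Fix disjoint closed intervals $I_1,\dots,I_k\subset[\pi/3,2\pi/3]$. Each grid $h\ZZ\cap I_j$ has at least $cn$ points. By Lemma~\ref{lem:many} iii), the average of $F_\omega$ over such a grid has variance at most $C\delta+o(1)$ for every $\delta>0$. So with probability tending to one, for each of our balls $B$ and each $j$, a fraction at least $\pi_0/2$ of the $j$-th grid satisfies $\Gamma_{B,\omega}>D+1$.

By Lemma~\ref{lem:base}, we may also assume that one ball $B$ is an $n^{1/4}$-peak of the reduced model. For this ball, choose a frequency $\omega_j$ with $\Gamma_{B,\omega_j}>D+1$ in each grid. Consider the map $B\times U^k\to\Theta_{p,q}$ that adjoins the inverse roots of the notches, and so has density
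\[
f_\theta\,\nu_{\omega_1,\xi_1}\cdots\nu_{\omega_k,\xi_k}.
\]
The groups of inverse roots lie in disjoint regions. So the map is injective, and its image $\cP$ consists of regular points. Source and target both have dimension $p+q+1$. By invariance of domain, a boundary point of $\cP$ has $\theta\in\partial B$ or some $\xi_j\in\partial U$.

In the first case, replacing $\theta$ by the maximizer on $B$ increases $\ell$ by at least $n^{1/4}-O_{\PP}(\log^2n)$. In the second, replacing $\xi_j$ by $\xi_*$ increases $\ell$ by at least $D+1-o_{\PP}(1)$. Both estimates come from Lemma~\ref{lem:many} and are uniform in the frequencies. So $\cP$ is a $D$-peak. The new inverse roots have arguments within $h/4$ of $\pm\omega_j$. Hence different choices of frequencies give disjoint peaks, and there are at least $cn^k$ choices.

On these peaks $\ell=-n\cL(f_\theta)+O_{\PP}(\sqrt n)$ with $\theta\in\cB$. If the model is correctly specified, then $f_\theta\ne f_0$ on the compact set $\cB$. So $\cL(f_\theta)\ge\cL(f_0)+c$ there, which proves the last claim.
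\end{proof}

\begin{example}
Fit an \emph{ARMA($2,2$)} model. Then $\mu$ is even, so Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to every $f_0$. With probability tending to one, $cn\le N_n(1)\le Cn\log^5n$. This holds whether the data are white noise, come from the model, or lie outside it. The reduced model is white noise, and each mode we construct is a flat spectrum with one narrow bump.
\end{example}

\begin{remark}
Theorem~\ref{thm:lower} is compatible with \cite{AS} and with consistency of the global maximizer, because the peaks leave every compact set of invertible points. The constant $c$ from our proof is very small, and we make no claim about how often a given algorithm ends in one of these peaks.
\end{remark}

\subsection{Unimodal Models}

We can now say exactly for which orders every local maximum is eventually the maximum likelihood estimate.

\begin{corollary}\label{cor}
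For a correctly specified \emph{ARMA($p,q$)} model, the probability that $\ell$ has a unique local maximum tends to $1$ if $\mu=0$, stays bounded away from $1$ if $\mu=1$, and tends to $0$ if $\mu\ge2$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:MA}, \ref{thm:AR} and~\ref{thm:lower} leave only $\mu=1$. Take $(p',q')=(p-1,q-1)$ and cover $\cM$ by $l$ balls as above. One of them, $B$, contains the point $\theta^*$ from the proof of Lemma~\ref{lem:base} in its interior with probability at least $1/l$. Apply Lemma~\ref{lem:one} to $B$ with $\omega=0$, $D=1$ and $\delta=1/2l$.

Since $T(\tilde f-f_0)=O_1(\log n)$, the proof of Lemma~\ref{lem:base} ii) also works under $\tilde\PP$, with an error $O(\log n)$ in the mean and the same limit $G$. So with $\tilde\PP$-probability at least $1/2l-o(1)$, the ball $B$ is an $n^{1/4}$-peak and $\Gamma_{B,0}\ge3$. By \eqref{eq:KL}, the $\PP$-probability of this event is bounded below. As in the proof of Theorem~\ref{thm:lower}, the image of $B\times U$ is then a $1$-peak in $\Theta_{p,q}$, up to an event of probability $o(1)$. On it $\ell\le\ell(\theta_0)-cn$. With probability tending to one, a small ball around $\theta_0$ is a second peak, disjoint from the first.
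\end{proof}

\end{document}
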